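# Online learning on a norm ball: minimax regret without gradient bounds, up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly picks a point of a convex body $S\subset\mathbb R^n$ and pays a loss which is revealed afterwards. The losses are either convex with values in $[0,1]$, or exp-concave, and nothing is assumed about their gradients. Over $T$ iterations, the Hedge algorithm has regret $O(\sqrt{nT\log T})$ in the first case and $O(n\log T)$ in the second, whatever the shape of $S$. We ask for the best possible regret on a given set.

We determine both minimax regrets for every centrally symmetric convex body and every horizon, up to factors $O(\log^2T)$ and $O(\log^3T)$ which depend on neither $S$ nor $n$. Both are explicit functions of one geometric quantity, the cap dimension of $S$. For bounded convex losses, the upper bound is attained by dual averaging on subgradients, with a regularizer that depends on $S$ and $T$ and need not be efficiently computable. Without symmetry, the lower bounds are unchanged, and the upper bounds hold with the horizon multiplied by the asymmetry of $S$.

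As consequences, still up to logarithms, the regret for exp-concave losses determines the regret for bounded convex losses on every norm ball, and we obtain both rates on all $\ell_p^n$ balls with $1<p<\infty$.

## 1 Introduction

Let $S\subset\mathbb R^n$ be a convex body, that is, a compact convex set with non-empty interior. At iteration $t$, a decision maker uses the past losses to select $x^{(t)}\in S$, and then observes a continuous convex loss $\ell^{(t)}:S\to\mathbb R$. The regret at horizon $T$ is
$$R^{(T)}=\sum_{t=1}^T\ell^{(t)}(x^{(t)})-\min_{u\in S}\sum_{t=1}^T\ell^{(t)}(u).$$
Choosing a distribution and paying its expected loss would not help, since its barycenter does at least as well.

We write $V_T(S)$ for the minimax regret when the losses are convex with values in $[0,1]$. We write $W_T(S)$ for the minimax regret when they are exp-concave, meaning that $e^{-\ell^{(t)}}$ is concave. By scaling, losses in $[0,M]$ give $MV_T$, and $\alpha$-exp-concave losses give $W_T/\alpha$.

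Krichene [2014] analyzes the Hedge algorithm on a continuum by shrinking $S$ around the best action. He compares it to learning on a finite cover, proposes dual averaging as a generalization, and asks whether the dependence on $n$ can be reduced. The shrinking argument needs no Lipschitz constant for our two classes. It gives $V_T=O(\sqrt{nT\log T})$, see Bubeck [2011], and $W_T=O(n\log T)$, see Hazan et al. [2007]. Gradient descent avoids the dimension, but the analysis of Zinkevich [2003] needs bounded gradients, and a bounded convex function can be arbitrarily steep near the boundary. The underlying question is which property of $S$ should replace $n$.

For Lipschitz convex losses, this is understood. Linear losses are the worst case, the rate is governed by martingale type, and mirror descent is nearly optimal on every norm ball [Srebro et al., 2011]. Much less is known without gradient bounds. Rakhlin and Sridharan [2015] observe that regularizing by a self-concordant barrier requires only bounded values. This replaces $n$ by the barrier parameter, and gives $O(\sqrt{T\log T})$ on the Euclidean ball. General bounds through the sequential complexity of the loss class [Rakhlin et al., 2015] do not help, because uniform convergence fails for bounded convex functions already on a disk [Feldman, 2016].

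The closest result for curved losses concerns binary prediction with the logarithmic loss. Jia et al. [2025] bound the regret by a square-root entropy, with a lower bound that matches up to logarithms in the Donsker regime. Their forecaster sees a context before predicting, whereas ours must first commit to a point of $S$.

We characterize $V_T$ and $W_T$ on every norm ball, up to logarithms of $T$, by two quantities $\Gamma_T$ and $\Lambda_T$. Table 1 lists the resulting rates.

| Action set | Bounded convex losses | Exp-concave losses |
|---|---|---|
| Any convex body (known upper bounds, Hedge) | $\sqrt{nT}$ | $n$ |
| Any norm ball (Theorem 1) | $\Gamma_T$ | $\Lambda_T$ |
| $q$-uniformly convex ball (upper bounds) | $T^{1-1/q}$ | $T^{1-1/q}$ |
| $\ell_p^n$ ball, $1<p<\infty$, $q=\max(p,2)$ | $r=\min(n,T)^{1/2-1/q}\sqrt T$ | $\min(n,r)$ |
| A certain body within a factor 2 of the $\ell_q^n$ ball, $q\ge2$, $n>T$ | $T^{q/(q+1)}$ | $T^{q/(q+1)}$ |

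*Table 1: Minimax regret, up to powers of $\log T$ and constants depending on $p$, $q$ and the modulus of convexity.*

Section 2 defines the cap dimension and states the main theorem. Section 3 proves the lower bounds. Section 4 constructs finite covers, which Section 5 uses to build the regularizer and prove the upper bounds. Section 6 derives the consequences.

## 2 A regret bound on convex bodies

Throughout, $c$ and $C$ are positive universal constants which may change from line to line.

A *height* is an affine function $y$ with $y(S)=[0,1]$. The set $\{u\in S:y(u)\le\delta\}$ is a *cap of width* $\delta$.

Let $\kappa$ be the smallest number for which some $\bar s\in S$ satisfies $y(\bar s)\ge1/\kappa$ for all heights $y$, and fix such a point. We call $\kappa$ the *asymmetry* of $S$. The point $\bar s$ is interior, $\kappa\ge2$, and $\kappa=2$ when $S$ is centrally symmetric. Every affine function $Y\ge0$ on $S$ satisfies
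$$Y(\bar s)\ge\kappa^{-1}\max_SY.\tag{1}$$

**Definition 1** (Cap dimension). Let $0<\gamma\le\delta\le1$. A *$(\delta,\gamma)$-tree* is a complete binary tree whose leaves are points of $S$. Each internal node carries a height $y$ and two intervals $I^-<I^+$ contained in $[0,\delta]$, each of length at most $\gamma$, at distance at least $\gamma$ from each other. The leaves $u$ below its left child satisfy $y(u)\in I^-$, and those below its right child satisfy $y(u)\in I^+$. The *cap dimension* $d(\delta,\gamma)$ is the largest depth of such a tree.

This is a variant of the sequential fat-shattering dimension of Rakhlin et al. [2015]. The use of two short intervals in place of a threshold follows Jia et al. [2025]. The additional requirement is that every split takes place inside a cap of width $\delta$.

The leaves of a tree are $\gamma$-separated in the norm with unit ball $S-S$. Comparing volumes gives
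$$d(\delta,\gamma)\le n\log_2(1+2/\gamma).\tag{2}$$

For real $T\ge1$, define
$$\Gamma_T=\sup_{0<\gamma\le\delta\le1}\min\left\{\gamma T,\ \gamma\sqrt{\frac{T\,d(\delta,\gamma)}{\delta}}\right\},$$
$$\Lambda_T=\sup_{0<\gamma\le\delta\le1}\min\left\{\gamma T,\ \gamma\sqrt{\frac{T\,d(\delta,\gamma)}{\delta}},\ d(\delta,\gamma)\right\}.$$
Since $d(1,1)\ge1$, we have $\sqrt T\le\Gamma_T\le T$ and $1\le\Lambda_T\le\Gamma_T$. For $a\ge1$,
$$\sqrt a\,\Gamma_T\le\Gamma_{aT}\le a\Gamma_T,\qquad\Lambda_T\le\Lambda_{aT}\le a\Lambda_T.\tag{3}$$

**Theorem 1** (Minimax regret). *For every convex body $S$ and every integer $T\ge1$,*
$$c\,\Gamma_T\le V_T(S)\le C\,\Gamma_{\kappa T}\log^2(\kappa T),\qquad c\,\Lambda_T\le W_T(S)\le C\,\Lambda_{\kappa T}\log^3(\kappa T).$$
*In particular, if $S$ is centrally symmetric, then*
$$c\,\Gamma_T\le V_T(S)\le C\,\Gamma_T\log^2(2T),\qquad c\,\Lambda_T\le W_T(S)\le C\,\Lambda_T\log^3(2T).$$
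*The upper bound on $V_T(S)$ is achieved by Algorithm 1, for a closed convex function $\psi$ which depends only on $S$ and $T$, and whose domain lies in the interior of $S$.*

---
**Algorithm 1** Dual averaging [Nesterov, 2009] with regularizer $\psi$.

Set $z^{(0)}=0$. For $t=1,\dots,T$:

1. Play any $x^{(t)}\in\arg\min_x\ \langle z^{(t-1)},x\rangle+\psi(x)$.
2. Observe a subgradient $g^{(t)}$ of $\ell^{(t)}$ at $x^{(t)}$.
3. Set $z^{(t)}=z^{(t-1)}+g^{(t)}$.
---

The formulas have a simple reading. A bounded loss can have slope $1/\delta$ inside a cap of width $\delta$, but it then pushes the decision maker away from the boundary. The adversary needs about $1/\delta$ ordinary iterations to pull the decision maker back. This leaves $\delta T$ useful iterations, each with stakes $\gamma/\delta$, to spread over the levels of a tree.

## 3 Lower bounds

**Lemma 1** (Regret on a tree). *For every convex body, $V_T\ge c\,\Gamma_T$ and $W_T\ge c\,\Lambda_T$.*

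*Proof.* Fix a $(\delta,\gamma)$-tree of depth $d=d(\delta,\gamma)\ge1$. Let $k=\min(d,T)$, $r=\lfloor T/k\rfloor$, $\theta=\delta/2$ and $\beta=\gamma/(6\delta)$, and let $\tau\in(0,1]$ be a parameter. The adversary descends $k$ levels of the tree and spends $r$ iterations at each node. The remaining losses are zero.

Consider a node with height $y$. Let $h\ge\gamma$ be the length of the gap between its intervals, let $s$ be the midpoint of this gap, and put
$$\xi=\frac{\tau\gamma}{3h\delta}\,(y-s).$$
On $S$ we have $-1/3\le\xi\le1/(3\delta)$. A leaf $u$ below the node satisfies $h/2\le|y(u)-s|\le3h/2$. Hence
$$\tau\beta\le|\xi(u)|\le3\tau\beta\le1/2,$$
and $\xi(u)$ is positive exactly below the right child.

At each of the $r$ iterations, draw an independent Bernoulli variable $B$ of mean $\theta$, and use the loss
$$\ell=\big(\tfrac12-(B-\theta)\xi\big)_+\qquad\text{or}\qquad\ell=-\log\big(1+(B-\theta)\xi\big).$$
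Since $(B-\theta)\xi\ge-1/3$ on $S$, the first loss is convex with values in $[0,1]$, and the second is continuous and exp-concave. By Jensen's inequality, the conditional expected loss of the decision maker is at least $1/2$ in the first case and at least $0$ in the second.

Let $Z$ be the sum of the $r$ variables $B-\theta$. The adversary moves to the right child if $Z>0$, and to the left child otherwise. We compare the decision maker to any leaf $u$ below the last node reached. At every visited node, $Z\xi(u)\ge\tau\beta|Z|$.

Put $v=\mathbb EZ^2=r\theta(1-\theta)\ge\delta T/(8k)$. We have $\mathbb EZ^4\le v+3v^2$, so Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge A:=\tfrac12\min(v,\sqrt v).$$

For the first loss, take $\tau=1$. The positive part has no effect at $u$, so
$$\mathbb ER^{(T)}\ge k\beta A\ge c\min\big\{\gamma T,\ \gamma\sqrt{kT/\delta}\big\}.$$

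For the second loss, use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. Each node contributes at least $\tau\beta A-9\tau^2\beta^2v$ in expectation. With $\tau=\min\{1,A/(18\beta v)\}$, this is at least $\min\{\beta A/2,\ A^2/(36v)\}\ge c\min\{\beta v,\beta\sqrt v,1\}$. Therefore
$$\mathbb ER^{(T)}\ge c\min\big\{\gamma T,\ \gamma\sqrt{kT/\delta},\ k\big\}.$$

If $k=T$, both minima equal $\gamma T$, so we may replace $k$ by $d$ in both bounds. Some realization of the losses has regret at least the expectation, and we conclude by taking the supremum over $(\delta,\gamma)$. □

## 4 Prediction with a finite cover

A *predictor* is a rule which maps each finite sequence of heights $y_1,\dots,y_k$ to a number $\hat y_k\in[0,1]$. We need small families of predictors in which, for any $u\in S$, one member tracks the values $y_k(u)$. These families are used only in the analysis.

We start with caps of a single width. The argument is the expert construction of Ben-David et al. [2009], based on the algorithm of Littlestone [1988]. A point is treated as undefined outside the cap, as in the partial concept classes of Alon et al. [2021].

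**Lemma 2** (Cover at one width). *For $0<\gamma\le\delta\le1$ and $N\ge1$, there is a family of at most $(3N/\gamma)^{d(\delta,\gamma)}$ predictors with the following property. For every $u\in S$ and all heights $y_1,\dots,y_N$, some member satisfies $|\hat y_k-y_k(u)|\le2\gamma$ for all $k\le N$ with $y_k(u)\le\delta$.*

*Proof.* For non-empty $U\subseteq S$, let $d_U$ be the largest depth of a $(\delta,\gamma)$-tree with leaves in $U$. Divide $[0,\delta]$ into $\lceil\delta/\gamma\rceil$ consecutive bins of length $\gamma$, the last one possibly shorter.

Given $U$ and a height $y$, let $U_i$ be the set of $u\in U$ for which $y(u)$ is in bin $i$. Call this bin *full* if $U_i\neq\emptyset$ and $d_{U_i}=d_U$. Two distinct full bins are adjacent, since otherwise their trees could be joined into a tree of depth $d_U+1$. The *default prediction* is a fixed point of a full bin, or $0$ if there is none.

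A predictor in the family is specified by a list of at most $d(\delta,\gamma)$ distinct times $k\le N$, each with a bin. It starts with $U=S$. At a listed time, it predicts a point of the listed bin $i$ and replaces $U$ by $U_i$. At other times, it makes the default prediction. The number of lists is at most $(1+N\lceil\delta/\gamma\rceil)^{d(\delta,\gamma)}$, which is within the stated bound.

Given $u$ and the heights, build a list in order of time. Include $k$, with the bin of $y_k(u)$, whenever $y_k(u)\le\delta$ and the default prediction errs by more than $2\gamma$. That bin is not full, so $d_U$ decreases, while $u$ remains in $U$. This happens at most $d(\delta,\gamma)$ times. □

These predictors do not know whether $u$ lies in the cap. The predictors for wider caps supply this information.

**Lemma 3** (Cover at all widths). *Let $J,N\ge1$ be integers, let $2^{-J}\le\lambda\le1$ and $\rho>0$, and put*
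$$D(\rho)=\sup\{d(\delta,\gamma):\max(\lambda,\rho\sqrt\delta)\le\gamma\le\delta\le1\},$$
*with $\sup\emptyset=0$. There is a family $\mathcal E$ of predictors with $\log|\mathcal E|\le JD(\rho)\log(3N/\lambda)$ such that, for every $u\in S$ and all heights $y_1,\dots,y_N$, some member satisfies*
$$|\hat y_k-y_k(u)|\le16\max\big(\lambda,\rho\sqrt{y_k(u)}\big)\qquad\text{for all }k\le N.\tag{4}$$
*For $\rho=1$, the zero predictor alone suffices.*

*Proof.* Let $\delta_i=2^{-i}$ and $\gamma_i=\max(\lambda,\rho\sqrt{\delta_i})$. Let $I\le J$ be the first index $i\ge0$ with $\gamma_i>\delta_i/16$. A member of $\mathcal E$ consists of one predictor $\hat y^i$ from Lemma 2 for each pair $(\delta_i,\gamma_i)$ with $i<I$. At time $k$, it outputs $\hat y^i_k$ for the first $i$ with $\hat y_k^i\ge3\delta_i/8$, and it outputs $0$ if there is no such $i$. The bound on $|\mathcal E|$ follows.

Choose each $\hat y^i$ to be accurate for $u$, and write $y=y_k(u)$. We claim that $y\le\delta_i$ whenever the search reaches index $i$. This holds for $i=0$. If it holds at $i<I$, then $\hat y^i_k$ has error at most $\delta_i/8$, so rejecting index $i$ implies $y<\delta_i/2$.

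If index $i$ is accepted, then $y\ge\delta_i/4$, and the error is at most $2\gamma_i\le4\max(\lambda,\rho\sqrt y)$. If no index is accepted, the error is $y\le\delta_I$. In that case either $\delta_I<16\lambda$ or $\sqrt{\delta_I}<16\rho$, and each implies (4). Finally, $I=0$ when $\rho=1$. □

## 5 Dual averaging

We treat the two classes together. In the convex case, let $\Theta=\Gamma_{\kappa T}$. In the exp-concave case, let $\Theta=\Lambda_{\kappa T}$. Set
$$J=\lceil\log_2(\kappa T)\rceil,\qquad\lambda=\frac{2\Theta}{\kappa T},\qquad\eta=1024J^2\lambda,\qquad\epsilon=3\kappa\eta.$$
Then $\lambda\ge2^{-J}$ and $\epsilon T\le CJ^2\Theta$.

At an interior point $x$, each loss provides an affine function $Y\ge0$ on $S$, with $Y(x)=1$, such that for all $u\in S$,
$$\ell(x)-\ell(u)\le\begin{cases}Y(u)-1&\text{in the convex case,}\\ \log Y(u)&\text{in the exp-concave case.}\end{cases}\tag{5}$$
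In the first case, take $Y(u)=1-\langle g,u-x\rangle$ for a subgradient $g$. It is non-negative because $\langle g,u-x\rangle\le\ell(u)-\ell(x)\le1$. In the second case, take an affine majorant of the concave function $e^{\ell(x)-\ell}$ which touches it at $x$.

If $\epsilon>1/2$, then $T\le CJ^2\Theta$, and it suffices to play $\bar s$ at every iteration. The regret is at most $T$ in the convex case, and at most $T\log\kappa$ in the exp-concave case by (1) and (5). This is Algorithm 1 with $\psi$ the convex indicator of $\{\bar s\}$. From now on we assume $\epsilon\le1/2$, so that $\lambda<\eta<1$.

### 5.1 A potential

We define a potential as the value of an auxiliary game, following a general method of Srebro et al. [2011], Rakhlin et al. [2012] and Foster et al. [2018]. In our game, a steep affine function carries a penalty. The decision maker will pay for this penalty by moving slightly toward $\bar s$.

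Let $K=\infty$ in the convex case and $K=2J+1$ in the exp-concave case. A *move* is an affine function $Y\ge0$ on $S$ whose maximum $m$ lies in $[1,1/\eta]$. With $\bar Y=\min(Y,K)$, its two outcomes are the functions
$$G_Y^+=\bar Y-1-\frac{(\bar Y-1)^2}{2K},\qquad G_Y^-=1-\bar Y-\eta m(1+\bar Y).$$

For a move, the right side of (5) is at most $G_Y^+(u)$. This is an equality when $K=\infty$. When $K$ is finite and $Y(u)\le K$, it follows from $r-1-\log r=\int_1^r\frac{s-1}s\,ds\ge\frac{(r-1)^2}{2K}$ for $0<r\le K$. When $Y(u)>K$, we have $G_Y^+(u)\ge(K-1)/2=J\ge\log(1/\eta)\ge\log Y(u)$.

A *strategy* is a finite rooted tree in which each internal node has two children and carries a move. A walk from the root, directed by independent uniform signs $\sigma_1,\sigma_2,\dots$, meets moves $Y_1,\dots,Y_N$ before it reaches a leaf. For continuous $F:S\to\mathbb R$, define
$$\Phi(F)=\sup_{\text{strategies}}\mathbb E\max_{u\in S}\Big[F(u)+\sum_{k=1}^NG_{Y_k}^{\sigma_k}(u)\Big].$$
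The strategy with no moves is allowed, so
$$\max_SF\le\Phi(F)\le\max_SF+\Phi(0).\tag{6}$$

**Lemma 4** (Size of the potential). *We have $\Phi(0)\le CJ^2\Theta$ in the convex case, and $\Phi(0)\le CJ^3\Theta$ in the exp-concave case.*

*Proof.* We use chaining with a negative offset, as in Rakhlin and Sridharan [2014]. Fix a strategy with at least one move. For $u\in S$, write
$$r_k=\bar Y_k(u),\qquad\omega_k=m_k(1+r_k),\qquad b_k(r)=r-1-\frac{(r-1)^2}{4K}+\frac{\eta m_k}2(1+r).$$
Then
$$G_{Y_k}^{\sigma_k}(u)=\sigma_kb_k(r_k)-\frac{(r_k-1)^2}{4K}-\frac{\eta\omega_k}2.\tag{7}$$
The function $b_k$ is 2-Lipschitz on $[0,K]$, and $\omega_k\ge m_k\ge1$.

**Approximations.** Let $\rho_0=1$ in the convex case and $\rho_0=\sqrt\eta/64$ in the exp-concave case. Put $\rho_j=2^{-j}\rho_0$, and let $\mathcal E_{j,M}$ be the family of Lemma 3 for resolution $\rho_j$ and length $M$.

Let $j(k)$ be the largest $j\ge0$ with $\rho_j\ge\lambda\sqrt{m_k}$. It exists because $\lambda\sqrt{m_k}\le\lambda/\sqrt\eta\le\rho_0$. It satisfies $j(k)\le J$ and $\rho_{j(k)}<2\lambda\sqrt{m_k}$.

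At each node, fix a representation $Y_k=\nu_k+(m_k-\nu_k)y_k$, where $\nu_k=\min_SY_k$ and $y_k$ is a height. A predictor $\hat y^j$ yields the estimates
$$\tilde Y_k^j=\nu_k+(m_k-\nu_k)\hat y_k^j,\qquad r_k^j=\min(\tilde Y^j_k,K).$$
Given the walk and $u$, choose for each $j$ a predictor in $\mathcal E_{j,N}$ satisfying (4). For $j\le j(k)$,
$$|\tilde Y_k^j-Y_k(u)|\le16\max\big(\lambda m_k,\ \rho_j\sqrt{m_kY_k(u)}\big)\le16\rho_j\sqrt{m_k(1+Y_k(u))}.$$
It follows that
$$|r_k^j-r_k|\le32\rho_j\sqrt{\omega_k}\qquad\text{for }j\le j(k).\tag{8}$$
Indeed, if $Y_k(u)\le2K$, then $1+Y_k(u)\le2(1+r_k)$. Otherwise we are in the exp-concave case, where $16\rho_j\sqrt{m_k}\le1/4$. Then $\tilde Y^j_k\ge Y_k(u)/2>K$, so $r_k^j=r_k=K$.

**Increments.** Define $v_k^0=b_k(r_k^0)$, and $v_k^j=b_k(r_k^j)-b_k(r_k^{j-1})$ for $1\le j\le j(k)$. Set $v_k^j=0$ for $j>j(k)$. By (8),
$$\Big|b_k(r_k)-\sum_{j=0}^Jv_k^j\Big|\le128\lambda\sqrt{m_k\omega_k}\le\frac{\eta\omega_k}8.\tag{9}$$
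For $j\ge1$, (8) also gives $|v_k^j|\le192\rho_j\sqrt{\omega_k}$. Hence
$$\frac{a_j}2(v_k^j)^2\le\frac{\eta\omega_k}{8J},\qquad\text{where }a_j=\frac{\eta}{4\cdot192^2J\rho_j^2}.\tag{10}$$

In the convex case, level $0$ uses only the zero predictor. Thus $\sum_k\sigma_kv_k^0$ does not depend on $u$, and it has mean zero.

In the exp-concave case, $b_k(1)=\eta m_k\le\sqrt{\eta\omega_k}$. With (8), this gives $|v_k^0|\le2|r_k-1|+2\sqrt{\eta\omega_k}$. Hence
$$\frac{a_0}2(v_k^0)^2\le\frac{(r_k-1)^2}{4K}+\frac{\eta\omega_k}8,\qquad\text{where }a_0=\frac1{32K}.\tag{11}$$
In the rest of the proof, $j$ ranges over $1,\dots,J$ in the convex case and over $0,\dots,J$ in the exp-concave case.

**A maximal inequality.** If the predictors at levels $j$ and $j-1$ are fixed in advance (only one is needed for $j=0$), then $v_k^j$ is a function of $\sigma_1,\dots,\sigma_{k-1}$. Since $N$ is a bounded stopping time and $\cosh x\le e^{x^2/2}$,
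$$\mathbb E\exp\Big(a_j\sum_{k\le N}\sigma_kv_k^j-\frac{a_j^2}2\sum_{k\le N}(v_k^j)^2\Big)\le1.$$
For each $M\ge1$, average this exponential uniformly over $\mathcal E_{j,M}\times\mathcal E_{j-1,M}$, or over $\mathcal E_{0,M}$ if $j=0$. Sum these averages with weights $1/(M(M+1))$, and call the result $e^{\Xi_j}$. Jensen's inequality gives $\mathbb E\Xi_j\le0$.

Now keep only the term with $M=N$ and with the predictors chosen for $u$. Since $D$ is non-increasing,
$$\sum_k\sigma_kv_k^j\le\frac{a_j}2\sum_k(v_k^j)^2+\frac{\Xi_j+2(1+JD(\rho_j))\log(3N/\lambda)}{a_j}.\tag{12}$$
Let $A\ge1$ be any upper bound on $\sum_j2(1+JD(\rho_j))/a_j$. Inequalities (9)–(11) use at most $3\eta\omega_k/8$ of the offset $\eta\omega_k/2$ in (7). Combining them with (12), we obtain, for every $u$,
$$\sum_kG^{\sigma_k}_{Y_k}(u)\le Z+A\log\frac{3N}\lambda-\frac{\eta N}8\le Z+A\log\frac{24A}{\lambda\eta}.$$
Here $Z=\sum_j\Xi_j/a_j$, with $\sum_k\sigma_kv_k^0$ added in the convex case. It does not depend on $u$, and $\mathbb EZ\le0$. Therefore
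$$\Phi(0)\le A\log\frac{24A}{\lambda\eta}.\tag{13}$$

**The size of $A$.** If $\gamma\ge\lambda$, then $\gamma\kappa T>\Theta$. So one of the other terms in the minimum defining $\Theta$ is at most $\Theta$.

In the convex case, this gives $D(\rho)\le\Theta^2/(\kappa T\rho^2)=\lambda\Theta/(2\rho^2)$. Also $\lambda\Theta\ge2$, because $\Theta\ge\sqrt{\kappa T}$. Hence $1+JD(\rho_j)\le J\lambda\Theta/\rho_j^2$. The sum defining $A$ is at most $CJ^3\Theta\lambda/\eta$, so we can take $A=CJ\Theta$.

In the exp-concave case, $D(\rho)\le\max\{\Theta,\lambda\Theta/(2\rho^2)\}$, so $1+JD(\rho_j)\le2J\Theta(1+\lambda/\rho_j^2)$. Level $0$ contributes at most $CKJ\Theta$, since $\lambda/\rho_0^2\le4$. The other levels together contribute at most $CJ^2\Theta(\rho_0^2+J\lambda)/\eta$. So we can take $A=CJ^2\Theta$.

In both cases the logarithm in (13) is at most $CJ$, because $\Theta$, $1/\lambda$ and $1/\eta$ are at most $2^J$. □

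### 5.2 From the potential to the regret

By (6) and Lemma 4, $\Phi$ is finite. It is convex and monotone, and $\Phi(F+a)=\Phi(F)+a$ for constants $a$. Joining two strategies under a new root which carries the move $Y$ gives
$$\Phi(F+G_Y^+)+\Phi(F+G_Y^-)\le2\Phi(F).\tag{14}$$

Let $w$ be a subgradient at $0$ of the convex function $\zeta\mapsto\Phi(F+\langle\zeta,\cdot\rangle)$ on $\mathbb R^n$. For every affine function $f$,
$$\Phi(F)+f(w)\le\Phi(F+f)\le\Phi(F)+\max_Sf.\tag{15}$$
In particular $w\in S$. We call such a point a *leader* for $F$.

---
**Algorithm 2** The potential method.

Set $F^{(0)}=0$. For $t=1,\dots,T$:

1. Choose a leader $w^{(t)}$ for $F^{(t-1)}$, and play $x^{(t)}=(1-\epsilon)w^{(t)}+\epsilon\bar s$.
2. Form the affine function $Y$ of (5) for $\ell^{(t)}$ at $x^{(t)}$.
3. Set $F^{(t)}=F^{(t-1)}+G_Y^+$.
---

Shrinking the action set to limit the gradients is standard, see Flaxman et al. [2005]. Here the shrinking also cancels the penalty in $G_Y^-$.

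**Lemma 5** (Regret of the potential method). *Algorithm 2 has regret at most $\Phi(0)+2\epsilon T$.*

*Proof.* Consider one iteration, with state $F$, leader $w$ and action $x$. The point $x$ is interior, so $Y$ is defined. Let $m=\max_SY\ge Y(x)=1$. By (1),
$$1=Y(x)\ge(1-\epsilon)Y(w)+3\eta m.$$
Thus $m\le1/\eta$, so $Y$ is a move. Moreover $Y(w)\le2$ and $1-Y(w)\ge3\eta m-2\epsilon$.

The affine function $f=1-Y-\eta m(1+Y)$ therefore satisfies $f(w)\ge-2\epsilon$. Since $G_Y^-\ge f$, monotonicity and (15) give $\Phi(F+G_Y^-)\ge\Phi(F)-2\epsilon$. By (14),
$$\Phi(F+G_Y^+)\le\Phi(F)+2\epsilon.$$
Summing over the iterations and using (5) and (6),
$$R^{(T)}\le\max_SF^{(T)}\le\Phi(F^{(T)})\le\Phi(0)+2\epsilon T.\qquad\square$$

*Proof of Theorem 1.* The lower bounds are Lemma 1. The upper bounds follow from Lemmas 4 and 5, since $\epsilon T\le CJ^2\Theta$. The symmetric case follows from $\kappa=2$ and (3).

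It remains to identify the algorithm in the convex case. There $F^{(t)}=-\langle z^{(t)},\cdot\rangle+\text{constant}$. Define
$$\Psi(\zeta)=(1-\epsilon)\,\Phi(\langle\zeta,\cdot\rangle)+\epsilon\langle\zeta,\bar s\rangle,$$
and let $\psi$ be the convex conjugate of $\Psi$. By (6), the domain of $\psi$ is $(1-\epsilon)S+\epsilon\bar s$. The actions allowed by Algorithm 2 at iteration $t$ form the set $\partial\Psi(-z^{(t-1)})$. By conjugate duality, this is the set of minimizers of $\langle z^{(t-1)},x\rangle+\psi(x)$. So the two algorithms coincide. □

## 6 Regret on particular sets

We write $a\approx b$ if the ratio lies between $1/L$ and $L$, where $L=C\log^C(2T)$. In statements involving $p$ or $q$, the leading constant may depend on that parameter.

### 6.1 From exp-concave to convex losses

**Corollary 1.** *On every norm ball,*
$$V_T\approx\max_{1\le t\le T}\sqrt{T/t}\;W_t.$$
*Moreover, if $W_t\le At^b$ for all $t$, where $b\ge1/2$, then $V_T\le CAT^b\log^2(2T)$.*

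*Proof.* We show that $\Gamma_T=\sup_{t\in[1,T]}\sqrt{T/t}\,\Lambda_t$. The inequality $\ge$ follows from $\Lambda_t\le\Gamma_t$ and (3).

Conversely, fix $(\delta,\gamma)$ with $d=d(\delta,\gamma)\ge1$, and let $t=\min(T,d/\delta)$. The smallest of the three terms defining $\Lambda_t$ is then $\gamma t$. Hence
$$\sqrt{T/t}\,\Lambda_t\ge\gamma\sqrt{tT}=\min\big\{\gamma T,\ \gamma\sqrt{dT/\delta}\big\}.$$
Rounding $t$ down loses at most a factor 2, by (3). Both claims now follow from Theorem 1. □

Thus a polynomial guarantee with exponent at least $1/2$ for exp-concave losses extends, up to logarithms, to all bounded convex losses.

### 6.2 On uniformly convex sets

The next lemma is a convenient way to bound the cap dimension.

**Lemma 6** (Midpoint test). *Suppose that $\chi:S\to\mathbb R$ varies by at most $\Omega$ on each cap of width $\delta$. Suppose also that, for some $\Delta>0$,*
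$$\chi\Big(\frac{u+v}2\Big)\le\max\{\chi(u),\chi(v)\}-\Delta$$
*whenever some height $y$ satisfies $y(u),y(v)\le\delta$ and $|y(u)-y(v)|\ge\gamma$. Then $d(\delta,\gamma)\le\Omega/\Delta$.*

*Proof.* Assign to each node of a $(\delta,\gamma)$-tree the average of the leaves below it. The hypothesis applies to the two children of any node, so $\chi$ increases by at least $\Delta$ on passing to one of them. All these averages lie in the cap of the root. □

**Corollary 2** (Uniformly convex balls). *Let $S$ be the unit ball of a norm such that, for some $q\ge2$ and $\mu>0$ and all $u,v$,*
$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-\mu\|u-v\|^q.$$
*Then $\Lambda_T\le\Gamma_T\le(q/\mu)^{1/q}\,T^{1-1/q}$.*

*Proof.* The heights are the functions $y=(1-\langle a,\cdot\rangle)/2$ with $\|a\|_*=1$. On a cap of width $\delta$ we have $\|u\|\ge1-2\delta$, and $|y(u)-y(v)|\ge\gamma$ implies $\|u-v\|\ge2\gamma$. Apply Lemma 6 with $\chi=\|\cdot\|^q$, $\Omega=2q\delta$ and $\Delta=2\mu\gamma^q$. It gives $d(\delta,\gamma)\le q\delta/(\mu\gamma^q)$. Hence
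$$\Gamma_T\le\sup_{\gamma>0}\min\big\{\gamma T,\ \sqrt{q\gamma^{2-q}T/\mu}\big\}=(q/\mu)^{1/q}T^{1-1/q}.\qquad\square$$

The $\ell_p$ and Schatten-$p$ norms satisfy the hypothesis in every dimension, with $(q,\mu)=(2,(p-1)/4)$ for $1<p\le2$ and $(q,\mu)=(p,2^{-p})$ for $2\le p<\infty$. See Ball et al. [1994].

### 6.3 On $\ell_p$ balls

**Corollary 3.** *Let $S$ be the unit ball of $\ell_p^n$, where $1<p<\infty$, and let $q=\max(p,2)$. For all $n$ and $T$,*
$$V_T\approx\min(n,T)^{1/2-1/q}\sqrt T,\qquad W_T\approx\min\big\{n,\ \min(n,T)^{1/2-1/q}\sqrt T\big\}.$$

*Proof.* Let $p'$ be the conjugate exponent.

**Lower bounds.** Let $k$ be the largest power of 2 not exceeding $\min(n,T)$, and work in the first $k$ coordinates. For $p\ge2$, use the functionals $a_i=e_i$ and the leaves $u=k^{-1/p}\sum_i\pm e_i$. For $p<2$, let $h_i$ be the rows of a $k\times k$ Hadamard matrix, and use $a_i=k^{-1/p'}h_i$ and $u=k^{-1/p-1/2}\sum_i\pm h_i$.

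In both cases $\|a_i\|_{p'}=1$, $\|u\|_p\le1$ and $\langle a_i,u\rangle=\pm k^{-1/q}$. So $d(1,k^{-1/q})\ge k$, and Theorem 1 gives both lower bounds.

**Upper bounds.** Scales $\gamma<1/T$ contribute at most 1 to $\Gamma_T$ and $\Lambda_T$. At the other scales, (2) gives $d\le n\log_2(1+2T)$. So it suffices to bound $\Gamma_T$. For $p\le2$ this is Corollary 2. For $p>2$, we will show that
$$d(\delta,\gamma)\le C_p(\delta/\gamma)^p.\tag{16}$$
If $d=d(\delta,\gamma)\ge1$, this gives $\gamma\le\gamma/\sqrt\delta\le C_pd^{-1/p}$. Hence $\min\{\gamma T,\gamma\sqrt{dT/\delta}\}\le C_p\min(d,T)^{1/2-1/p}\sqrt T$, as required.

To prove (16), let $\chi=\|\cdot\|_p^p/p$, which varies by at most $2\delta$ on a cap. For a height $y=(1-\langle a,\cdot\rangle)/2$, write
$$2y=\frac1p-\chi+f,\qquad f(u)=\sum_if_i(u_i),\qquad f_i(r)=\frac{|r|^p}p+\frac{|a_i|^{p'}}{p'}-a_ir.$$
Each $f_i$ is non-negative and has a zero $w_i$. On the cap, $f\le2\delta$.

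For an interval $I$, let $M_I=\max_I|r|\ge|I|/2$. Let $\Delta_i(I)$ be the average of $f_i$ at the endpoints of $I$ minus its value at the midpoint. Then
$$\Delta_i(I)=\frac{p-1}2\int_I\operatorname{dist}(r,\partial I)\,|r|^{p-2}dr\ge c_pM_I^{p-2}|I|^2,$$
because $|r|\ge M_I/2$ on a quarter of $I$.

Take $u,v$ in the cap, and a coordinate with $u_i\ne v_i$. Let $H$ be the smallest interval containing $u_i,v_i,w_i$, and put $E=M_H^{p-2}|H|^2$. For a non-degenerate $I\subseteq H$, we have $M_H\le M_I+|H|\le3M_I|H|/|I|$. Therefore
$$\Delta_i(I)\ge c_pE\,(|I|/|H|)^p.$$
Applied to the interval from $w_i$ to the farther of $u_i,v_i$, this gives $f_i(u_i)+f_i(v_i)\ge c_pE$. Applied to the interval $I_i$ between $u_i$ and $v_i$, together with the bound $|f_i'|\le(p-1)E/|H|$ on $H$, it gives
$$|f_i(u_i)-f_i(v_i)|\le(p-1)E\frac{|I_i|}{|H|}\le C_p\,\Delta_i(I_i)^{1/p}\big(f_i(u_i)+f_i(v_i)\big)^{1-1/p}.$$
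Summing over $i$ and using Hölder's inequality,
$$|f(u)-f(v)|^p\le C_p\,\delta^{p-1}\Big[\frac{\chi(u)+\chi(v)}2-\chi\Big(\frac{u+v}2\Big)\Big].$$

If $|y(u)-y(v)|\ge\gamma$, then $|f(u)-f(v)|\ge\gamma$ or $|\chi(u)-\chi(v)|\ge\gamma$. In the first case, the last display gives the midpoint inequality of Lemma 6 with $\Delta=c_p\gamma^p/\delta^{p-1}$. In the second, convexity gives it with $\Delta=\gamma/2\ge\gamma^p/(2\delta^{p-1})$. This proves (16). □

### 6.4 Comparison with linear losses

The next result identifies the largest possible gap between the exponents for linear and for bounded convex losses. It also shows that the latter can change under an equivalent renorming, so martingale type does not determine it.

**Corollary 4.** *Let $q\ge2$.*

*(i) Suppose that, on a norm ball, the minimax regret for affine losses with values in $[0,1]$ is at most $At^{1-1/q}$ at every horizon $t$. Then $\Lambda_T\le\Gamma_T\le(2AT)^{q/(q+1)}$.*

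*(ii) For $n>T$, the body*
$$S=\Big\{s\in\mathbb R^n:\ |s_n|+\max_{i<n}|s_i|\le1,\ \ \sum_{i<n}|s_i|^q\le1\Big\}$$
*lies between the $\ell_q^n$ balls of radii $1/2$ and $2$, and has $V_T\approx W_T\approx T^{q/(q+1)}$.*

*Proof.* (i) Walk down a $(\delta,\gamma)$-tree of depth $d$ with uniform signs $\sigma$, and use the loss $\frac12-\sigma(y-\frac12)$ at each node. The decision maker has expected loss $1/2$ per iteration, and the final leaf has expected loss at most $(1-\gamma)/2$. So $\gamma d/2\le Ad^{1-1/q}$, that is, $d\le(2A/\gamma)^q$. Since $\delta\ge\gamma$,
$$\Gamma_T\le\sup_{\gamma>0}\min\big\{\gamma T,\ \sqrt{(2A)^q\gamma^{1-q}T}\big\}=(2AT)^{q/(q+1)}.$$

(ii) The inclusions are immediate. They imply that affine losses with values in $[0,1]$ have slopes of dual $\ell_q$ norm at most 1. For such slopes, on a convex subset of the $\ell_q$ ball of radius 2, mirror descent has regret at most $C_qt^{1-1/q}$, see Srebro et al. [2011]. So (i) gives the upper bounds.

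For the lower bounds, let $\gamma=T^{-1/(q+1)}$ and $k=\lfloor\gamma^{-q}\rfloor<n$. Take the leaves with $s_n=1-\gamma$, $s_i=\pm\gamma$ for $i\le k$, and all other coordinates zero. On these leaves, the heights $y_i=(1-s_n+s_i)/2$ realize every pattern in $\{0,\gamma\}^k$. Hence $d(\gamma,\gamma)\ge k$ and $\Lambda_T\ge k$. □

### 6.5 On the simplex

The dependence on the asymmetry in Theorem 1 cannot be removed. Let $S$ be the simplex of probability vectors on $n+1$ points, for which $\kappa=n+1$.

Apply Lemma 6 to the negative entropy. A height $y$ defines a channel which sends $u$ to a Bernoulli variable of mean $y(u)$. By the data processing inequality for mutual information, the midpoint gap of the negative entropy is at least that of its binary version. The latter has second derivative at least $1/\delta$ on $(0,\delta)$. So we can take $\Delta=\gamma^2/(8\delta)$ and $\Omega=\log(n+1)$, which gives
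$$\Gamma_T\le\sqrt{8T\log(n+1)}.$$

Now let $T=\lfloor(n+1)/2\rfloor$, and use the losses $(1-Ts_{i_t})_+$ with independent uniform indices $i_t$. The decision maker has expected loss at least $1/2$ per iteration, while the empirical distribution of the indices has loss zero. Thus $V_T\ge T/2$. It follows that $\Gamma_{\kappa T}$ cannot be replaced in Theorem 1 by $\Gamma_{\kappa^aT}$ for any fixed $a\in[0,1)$.

## 7 Conclusion

On a norm ball, the cap dimension determines the minimax regret for bounded convex and for exp-concave losses, up to powers of $\log T$ and uniformly in the dimension. For bounded convex losses, a near-optimal algorithm needs to retain only the sum of the subgradients. The resulting rates can be far below the volumetric bounds for Hedge, and they can differ polynomially between two equivalent norms.

Three questions remain open. We do not know how far the logarithmic factors can be reduced. The regularizer is defined by a supremum over trees, and we give no efficient way to evaluate it. Finally, our bounds do not match on strongly asymmetric bodies. The simplex suggests that a characterization in that case must account for many caps being used at the same time.
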